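# Symbol Error Rates of Maximum-Likelihood Detector: Convexity Controlled by the Number of Equiprobable Points

Claude

*Autonomous unpublished manuscript*

**Abstract**— The symbol error rate (SER) of the maximum-likelihood detector in the AWGN channel is studied for an arbitrary constellation of $M$ equiprobable points in $n\ge2$ real dimensions. It is shown to be convex at all SNR whenever $M\le 2\,(n/(n-2))^{n-1}$. This contains the known result for planar constellations. It also covers up to 16 points in four dimensions and up to 14 points in any dimension, while convexity fails for 57 orthogonal signals. For any $M$ and $n$, the SER is convex at SNR above $(\ln M)/d_{\min}^2$, where $d_{\min}$ is half the minimum distance, and wherever the probability of correct decision is at most $e/M$. Both constants are best possible as $M\to\infty$. The convexity results follow from universal bounds on the ratio of the first two SER derivatives. Consequences for fading and power allocation are given.

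## I. INTRODUCTION

Convexity of the SER in the SNR ensures that power allocation problems are tractable and that neither fading nor power/time sharing can reduce the error rate. Binary detection was treated in [5]. Loyka, Kostina and Gagnon [1], [2] proved that the SER of the maximum-likelihood (ML) detector is convex at all SNR $\gamma$ in dimension $n\le2$, and for $\gamma\ge(n+\sqrt{2n})/d_{\min}^2$ in higher dimensions. They later lowered this threshold to $(n-2)/d_{\min}^2$, which spherical decision regions attain [3]. Rajan and Tepedelenlioglu [4] worked with the rank of the constellation and obtained complete monotonicity for rank at most two.

These results treat each decision region separately and are governed by the dimension. This paper uses the way the regions fit together. When the points are equiprobable, $\ln M$ can then take the place of the dimension. We obtain convexity at all SNR for small constellations of any dimension, together with large and small SNR convexity regions whose leading constants are optimal.

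One constant is not determined. Let $M^*$ be the largest number such that every constellation of at most $M^*$ equiprobable points has a convex SER. The planar result gives $M^*\ge3$, and we prove $14\le M^*\le56$.

Up to scaling, $M$ times the probability of correct decision is the Wills functional of the constellation [6], [7]. For convex bodies this functional is log-concave under dilation [8], but that result does not cover finite sets. Our proof combines two classical tools. One is the balancing condition for the facets of a piecewise linear convex function [9]. The other is the stochastic control argument of Boué and Dupuis [10] and Borell [11]; the use of integrated conditional variances was suggested by [12]. Here that argument is applied to a diffusion confined to the decision boundaries.

## II. SYSTEM MODEL

The channel is

$$\mathbf r=\mathbf s+\boldsymbol\xi,\qquad \boldsymbol\xi\sim\mathcal N(\mathbf 0,\gamma^{-1}\mathbf I),\tag{1}$$

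where $\mathbf s$ is uniformly distributed over $M\ge2$ distinct points $\mathbf s_1,\dots,\mathbf s_M\in\mathbb R^n$. We take $n\ge2$; a one-dimensional constellation is placed in the plane. The parameter $\gamma$ is the SNR when the average energy is one, but no normalization is needed below.

The ML detector chooses the nearest point. With $\Omega_i$ the Voronoi region of $\mathbf s_i$ and $p_\xi$ the noise density, the probability of correct decision and the SER are

$$P_c(\gamma)=\frac1M\sum_{i=1}^M\int_{\Omega_i}p_\xi(\mathbf r-\mathbf s_i)\,d\mathbf r,\qquad P_e=1-P_c .$$

Let $d_{\min}=\frac12\min_{i<j}|\mathbf s_i-\mathbf s_j|$, and let $R$ be the radius of the smallest ball containing the constellation. Primes denote derivatives in $\gamma$. Define

$$\rho(\gamma)=1+2\gamma\,P_e''(\gamma)/P_e'(\gamma).\tag{2}$$

In terms of the amplitude $t=\sqrt\gamma$, this is $\rho=t\,\frac{d}{dt}\ln\frac{dP_c}{dt}$. Since $P_e'<0$ (Lemma 1 in the Appendix),

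$$P_e''(\gamma)\ge0\iff\rho(\gamma)\le1.\tag{3}$$

We also use the overlap of the two largest likelihoods,

$$B(\gamma)=\int\max_{i<j}\sqrt{p_\xi(\mathbf r-\mathbf s_i)\,p_\xi(\mathbf r-\mathbf s_j)}\;d\mathbf r .\tag{4}$$

The integrand is at most half the sum of all likelihoods. It is also at most the largest likelihood, and at most the sum of the square roots over all pairs. Hence

$$B(\gamma)\le\min\Big\{\frac M2,\ \ MP_c(\gamma),\ \ \sum_{i<j}e^{-\gamma|\mathbf s_i-\mathbf s_j|^2/8}\Big\}.\tag{5}$$

## III. CONVEXITY OF SER IN SNR

The two theorems of this section are deduced from the bounds of Section IV.

**Theorem 1**: For equiprobable points, $P_e$ is convex on $\gamma>0$ if

$$M\le 2\Big(\frac n{n-2}\Big)^{n-1},\tag{6}$$

where the right side is infinite for $n=2$. In particular, this holds in the following cases.

| Dimension $n$ | 2 | 3 | 4 | 5, 6, 7 | any |
|---|---|---|---|---|---|
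| Size $M$ | any | $\le18$ | $\le16$ | $\le15$ | $\le14$ |

**Proof**: Condition (6) is equivalent to $\rho_0\le1$ in (12) below, so (3) applies. The last column holds because $\rho_0\le\frac12\ln(M/2)$ and $14<2e^2$. Q.E.D.

The case $n=2$ is the convexity in [1, Theorem 1]. The extension has no counterpart for individual symbols. For example, take a regular tetrahedron and its center, so that $M=5$ and $n=3$. The central region is bounded, so its conditional SER is strictly concave at small SNR (see [1, Theorem 2]). Giving the center a prior close to one shows that equiprobability cannot simply be dropped.

**Theorem 2**: For $M\ge3$ equiprobable points in any dimension, $P_e''(\gamma)\ge0$ in the following modes.

2.1. The large SNR mode, $\sum_{i<j}e^{-\gamma|\mathbf s_i-\mathbf s_j|^2/2}\le e^2$. This holds in particular if

$$\gamma\ge\big(\ln(M/\sqrt2)-1\big)/d_{\min}^2 .\tag{7}$$

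2.2. The large error mode,

$$P_c(\gamma)\le e/M .\tag{8}$$

2.3. The small SNR mode,

$$\gamma\le\big(2R^2\ln(M/2)\big)^{-1}.\tag{9}$$

**Proof**: Parts 2.1 and 2.2 follow from (3), (5) and (10), with $\beta=2$ and $\beta=1$ respectively.

For 2.3, center the enclosing ball at the origin. Let $\mathbf Z$ be a standard Gaussian vector and put $U=\max_{i<j}\frac12(\mathbf s_i+\mathbf s_j)^T\mathbf Z$. By (4), $B(\beta^2\gamma)\le E\,e^{\beta\sqrt\gamma\,U}$. Letting $\beta\to0$ in (10) gives $\rho\le\sqrt\gamma\,EU$.

For $\lambda>0$ we have $e^{\lambda U}\le\frac12\sum_k e^{\lambda\mathbf s_k^T\mathbf Z}$, so Jensen's inequality gives $\lambda\, EU\le\ln(M/2)+\lambda^2R^2/2$. Optimizing over $\lambda$ yields $\rho\le R\sqrt{2\gamma\ln(M/2)}$. Q.E.D.

The threshold (7) is below the threshold $(n-2)/d_{\min}^2$ of [3] whenever $M<\sqrt2\,e^{n-1}$. This includes every binary code of length $n\ge3$. For long codes of rate $r$ bits per dimension, the ratio of the two thresholds tends to $r\ln2$. For $M$ orthogonal signals, a threshold linear in $M$ becomes logarithmic.

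Part 2.3 does not conflict with the small SNR concavity in [1], [3]. That requires bounded decision regions, and a finite constellation always has an unbounded one.

## IV. UNIVERSAL BOUNDS ON SER DERIVATIVES IN SNR

**Theorem 3**: Let $m=n-1$. For any constellation of equiprobable points and any $\gamma>0$,

$$\rho(\gamma)\le\frac1\beta\ln B(\beta^2\gamma),\qquad 0<\beta\le2,\tag{10}$$

and

$$\rho(\gamma)\le mx+\frac{1-x^2}2\Big[\ln B\Big(\frac{4\gamma}{1-x^2}\Big)-m\ln\frac{1+x}{1-x}\Big],\qquad 0\le x<1.\tag{11}$$

The proof occupies the Appendix.

*Example*: For $M=2$, one has $\rho=-\gamma d_{\min}^2$ and $B(\gamma)=e^{-\gamma d_{\min}^2/2}$. Thus (10) with $\beta=2$ is an equality at every SNR.

**Corollary 3.1**: At every SNR,

$$\rho(\gamma)\le\rho_0:=(n-1)\tanh\frac{\ln(M/2)}{2(n-1)}\le\min\Big\{n-1,\ \frac12\ln\frac M2\Big\}.\tag{12}$$

Consequently, $P_e$ is a convex function of $\gamma^b$, where $b=(1+\rho_0)/2$.

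**Proof**: Take $x=\rho_0/m$ in (11). Since $B\le M/2$, the bracket is non-positive, which gives (12). The logarithmic derivative in $\gamma$ of $dP_c/d(\gamma^b)$ equals $(\rho-\rho_0)/(2\gamma)\le0$. Q.E.D.

## V. TIGHTNESS OF THE BOUNDS

A single family shows that the leading constants above are optimal.

**Theorem 4**: Consider $M$ orthonormal signals, and put $a=\sqrt{2\ln M}$.

4.1. If $M\ge57$, then $P_e''(1)<0$.

4.2. For $0<\varepsilon<1/2$ and all sufficiently large $M$,

$$\rho(t^2)>t\big((1-\varepsilon)a-t\big)\quad\text{for all }t>0.\tag{13}$$

**Proof**: Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Then $P_c(t^2)=\int\phi(x)\Phi(x+t)^{M-1}dx$, and

$$\frac{dP_c}{dt}=(M-1)\int\phi(x-t)\,\phi(x)\,\Phi(x)^{M-2}dx .$$

Let $X$ have density proportional to this integrand, and let $\bar x$ be its mean. One more differentiation gives $\rho(t^2)=t(\bar x-t)$.

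The function $\omega=\phi/\Phi$ is decreasing and convex [13]. The logarithmic derivative of the density of $X$ has mean zero, so

$$2\bar x-t=(M-2)\,E\,\omega(X)\ge(M-2)\,\omega(\bar x).$$

Hence $\bar x>x_0$ whenever $2x_0-t<(M-2)\omega(x_0)$.

For 4.1, take $t=1$ and $x_0=2$. Since $\omega(2)>0.055$ and $55\cdot0.055>3$, we get $\rho(1)>1$.

For 4.2, take $x_0=(1-\varepsilon)a$. Then $(M-2)\omega(x_0)\ge(M-2)M^{-(1-\varepsilon)^2}/\sqrt{2\pi}$, which exceeds $2x_0$ for large $M$. Q.E.D.

**Corollary 4.1**: In statements valid for all $M$ and $n$, the following constants cannot be improved: the coefficient $1$ of $\ln M$ in (7), the constant $e$ in (8), the factor $2$ multiplying $R^2$ in (9), and the coefficient $\frac12$ of $\ln M$ on the right of (12).

**Proof**: Orthonormal signals have $d_{\min}^2=1/2$ and $R\le1$. Apply (13) for large $M$ at three amplitudes.

At $t=(1-2\varepsilon)a$, we have $\rho>1$, while $\gamma d_{\min}^2=(1-2\varepsilon)^2\ln M$.

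At $t=(1-\varepsilon)a/2$, we have $\rho>\frac12(1-\varepsilon)^2\ln M$.

At $t=(1+3\varepsilon)/a$, we have $\rho>1+2\varepsilon-3\varepsilon^2-o(1)>1$, while $2\gamma R^2\ln(M/2)\le(1+3\varepsilon)^2$. Moreover, for independent standard normal $Z_i$, Jensen's inequality gives

$$MP_c=e^{-t^2/2}\,E\max_ie^{tZ_i}\le\Big(\sum_iE\,e^{aZ_i}\Big)^{t/a}=e^{ta}=e^{1+3\varepsilon}.$$

Letting $\varepsilon\to0$ proves all four claims. Q.E.D.

## VI. APPLICATIONS

The arguments used in [1] for planar constellations now extend to all equiprobable constellations satisfying (6).

*Fading Channels*: Let the instantaneous SNR of a coherent receiver be $\gamma=g\gamma_0$, where the law of $g>0$ does not depend on $\gamma_0$ and $Eg=1$. Under (6), the average SER $E\,P_e(g\gamma_0)$ is convex in $\gamma_0$, being an average of convex functions. By Jensen's inequality, it is at least the non-fading SER $P_e(\gamma_0)$.

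*Power/Time Sharing for the Transmitter*: Under (6), the same inequality shows that constant power minimizes the SER for a given average power. For an arbitrary equiprobable constellation, Corollary 3.1 limits the possible gain: a random SNR with $E\gamma^b<\infty$ satisfies $E\,P_e(\gamma)\ge P_e\big((E\gamma^b)^{1/b}\big)$.

*Power Allocation for V-BLAST*: Minimizing the block error rate as in [1] amounts to maximizing $\sum_i\ln P_c(\alpha_i\gamma_i)$, with given $\gamma_i>0$, over non-negative $\alpha_i$ of fixed sum. Under (6), $P_c$ is concave and strictly increasing, so $\ln P_c$ is strictly concave. The optimum allocation is therefore unique, with no symmetry assumption on the constellation.

## VIII. APPENDIX

**Proof of Theorem 3**: Replacing $\mathbf s_i$ by $\sqrt\gamma\,\mathbf s_i$, we may assume $\gamma=1$. Write $\rho=\rho(1)$, and let $\varphi$ be the standard Gaussian density on $\mathbb R^n$.

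### A. A measure on the decision boundaries

For $i<j$, put $\mathbf z_{ij}=\frac12(\mathbf s_i+\mathbf s_j)$ and $d_{ij}=\frac12|\mathbf s_i-\mathbf s_j|$. Let $\boldsymbol\Pi_{ij}$ be the orthogonal projector onto $(\mathbf s_i-\mathbf s_j)^\perp$. Call $F_{ij}=\Omega_i\cap\Omega_j$ a facet if it has dimension $m=n-1$. Sums over $ij$ run over facets, $F$ is their union, and $dS$ is surface measure.

Distinct facets overlap in null sets. We may thus define functions $\mathbf z$, $d$, $\boldsymbol\Pi$ on $F$ that equal $\mathbf z_{ij}$, $d_{ij}$, $\boldsymbol\Pi_{ij}$ almost everywhere on $F_{ij}$. For $\mathbf y\in F_{ij}$, the vector $\mathbf y-\mathbf z_{ij}$ is parallel to the facet, and $|\mathbf y-\mathbf s_i|^2=|\mathbf y-\mathbf z_{ij}|^2+d_{ij}^2$.

Let $\mu$ be the probability measure on $F$ proportional to $\sum_{ij}d_{ij}\,\varphi(\mathbf y-\mathbf s_i)\,dS|_{F_{ij}}$.

**Lemma 1**: If $\mathbf g$ is a smooth vector field and $\mathbf g$, $\nabla\mathbf g$ grow at most polynomially, then

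$$E_\mu\operatorname{tr}(\boldsymbol\Pi\nabla\mathbf g)=E_\mu(\mathbf y-\mathbf z)^T\mathbf g .\tag{14}$$

Moreover, $P_e'<0$ and

$$\rho=m-E_\mu|\mathbf y-\mathbf z|^2-E_\mu d^2.\tag{15}$$

**Proof**: Let $f(\mathbf y)=\max_i(\mathbf y^T\mathbf s_i-|\mathbf s_i|^2/2)$. Its gradient is $\mathbf s_i$ inside $\Omega_i$ and jumps by $\mathbf s_j-\mathbf s_i$ across $F_{ij}$. Its distributional Hessian is therefore $\sum_{ij}2d_{ij}(\mathbf I-\boldsymbol\Pi_{ij})\,dS|_{F_{ij}}$, and

$$(\Delta f)\mathbf I-\nabla^2f=\sum_{ij}2d_{ij}\boldsymbol\Pi_{ij}\,dS|_{F_{ij}} .$$

The left side has zero divergence. This is the balancing condition:

$$\sum_{ij}d_{ij}\int_{F_{ij}}\operatorname{tr}(\boldsymbol\Pi_{ij}\nabla\mathbf g)\,dS=0\qquad\text{for }\mathbf g\in C_c^\infty .$$

Apply it to $\chi_\delta\mathbf g$, where $\chi_\delta$ are mollifications of the Lipschitz function $\chi=\max_i\varphi(\cdot-\mathbf s_i)$. They converge uniformly and have uniformly bounded gradients, so their derivatives along each facet converge weakly. The gradient of $\chi$ along $F_{ij}$ is $-(\mathbf y-\mathbf z_{ij})\chi$. This gives (14) for compactly supported $\mathbf g$, and a cutoff gives the general case.

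Next, $MP_c(t^2)=\sum_i\int_{\Omega_i}t^n\varphi(t(\mathbf y-\mathbf s_i))\,d\mathbf y$, and $\partial_t[t^n\varphi(t\mathbf x)]=t^{m}\operatorname{div}(\mathbf x\,\varphi(t\mathbf x))$. By the divergence theorem,

$$M\frac{d}{dt}P_c(t^2)=t^m\sum_{ij}2d_{ij}\int_{F_{ij}}\varphi(t(\mathbf y-\mathbf s_i))\,dS>0 .$$

The logarithmic derivative of this expression at $t=1$ is (15). Q.E.D.

### B. A diffusion on the decision boundaries

For restrictions to $F$ of functions in $C_c^\infty(\mathbb R^n)$, set

$$\mathcal E(g,h)=E_\mu\,\nabla g^T\boldsymbol\Pi\nabla h,\qquad Lg=\operatorname{tr}(\boldsymbol\Pi\nabla^2g)-(\mathbf y-\mathbf z)^T\nabla g .$$

Both expressions involve only derivatives along the facets. Applying (14) to $h\nabla g$ gives $\mathcal E(g,h)=-E_\mu\,hLg$, so $\mathcal E$ is closable in $L^2(\mu)$. It is Markovian by the chain rule, and it is local. Its domain is uniformly dense in $C_c(F)$, and $\mu$ has full support in $F$. The closure is thus a regular local Dirichlet form [14, Sec. 3.1].

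Let $A\ge0$ be the associated self-adjoint operator, and put $T_\tau=e^{-\tau A}$. Cutoffs of a polynomial $g$ converge to it in the form norm, and $\mathcal E(g,h)=-E_\mu\,hLg$ still holds. Hence polynomials lie in the domain of $A$, with $Ag=-Lg$. In particular,

$$A1=0,\qquad A\mathbf y=\mathbf y-\mathbf z\quad\text{(componentwise)}.\tag{16}$$

Every regular local Dirichlet form is associated with a symmetric Hunt process whose paths are continuous up to its lifetime [14, Theorems 7.2.1, 7.2.2]. Start this process with law $\mu$ at a time $-\tau_0<0$. Since $T_\tau1=1$, it has infinite lifetime and is stationary. Denote it by $\mathbf Y_u$. By (16),

$$\mathbf N_u=\mathbf Y_u-\mathbf Y_{-\tau_0}+\int_{-\tau_0}^u\big(\mathbf Y_s-\mathbf z(\mathbf Y_s)\big)\,ds$$

is a continuous square-integrable martingale. Since $L(y_ay_b)-y_aLy_b-y_bLy_a=2\Pi_{ab}$, its covariation is $d\langle\mathbf N\rangle_u=2\boldsymbol\Pi(\mathbf Y_u)\,du$.

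Let $\nu(d\lambda)$ be $\lambda$ times the sum of the spectral measures of $y_1,\dots,y_n$ with respect to $A$. It is carried by $(0,\infty)$. Its mass is $E_\mu\operatorname{tr}\boldsymbol\Pi$, and its first moment is $E_\mu|\mathbf y-\mathbf z|^2$. By (15),

$$\int d\nu=m,\qquad \int(1-\lambda)\,d\nu=\rho+E_\mu d^2.\tag{17}$$

Since $\mathbf z=(1-A)\mathbf y$, we also have

$$p(\tau):=E_\mu(\mathbf y-\mathbf z)^TT_\tau\mathbf z=\int(1-\lambda)e^{-\lambda\tau}d\nu,\tag{18}$$

$$V(\tau):=E_\mu\big(d^2+|\mathbf z|^2-|T_\tau\mathbf z|^2\big)=E_\mu d^2+\int(1-\lambda)^2\,\frac{1-e^{-2\lambda\tau}}\lambda\,d\nu .\tag{19}$$

### C. The basic inequality

**Lemma 2**: Let $\alpha$ be positive, continuous, bounded and integrable on $[0,\infty)$, and put $\kappa=\int_0^\infty\alpha^2d\tau$. Then

$$\ln B(2\kappa)\ge\kappa\rho+\int\Theta(\lambda)\,d\nu,\tag{20}$$

where

$$\Theta(\lambda)=\int_0^\infty\Big[2\alpha(1-\lambda)e^{-\lambda\tau}-\alpha^2(1-\lambda)^2\,\frac{1-e^{-2\lambda\tau}}\lambda\Big]d\tau-\kappa(1-\lambda).$$

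**Proof**: For $-\tau_0\le u\le0$, let $\mathbf v_u=(T_{-u}\mathbf z)(\mathbf Y_u)$, defined through the transition function. This process is bounded and progressively measurable. By the Markov property, $\mathbf v_u$ is the conditional mean of $\mathbf z(\mathbf Y_0)$ given the path up to time $u$. Put

$$r(u)=2\int_{-\tau_0}^u\alpha(-s)^2ds,\qquad r_1=r(0),$$

$$\mathbf X_u=\int_{-\tau_0}^u\alpha(-s)\,d\mathbf N_s+\int_{-\tau_0}^u\mathbf v_s\,dr(s).$$

Then $d\langle\mathbf X\rangle=\boldsymbol\Pi\,dr$. We estimate $E\psi(\mathbf X_0)$ from both sides, where

$$\psi(\mathbf x)=\max_{i<j}\Big[\mathbf x^T\mathbf z_{ij}-\frac{r_1}2\big(|\mathbf z_{ij}|^2+d_{ij}^2\big)\Big].$$

(i) *Upper bound.* Let $G(r,\mathbf x)=\ln E\,e^{\psi(\mathbf x+\sqrt{r_1-r}\,\mathbf Z)}$, with $\mathbf Z$ standard Gaussian. Since $|\mathbf z_{ij}|^2+d_{ij}^2=\frac12(|\mathbf s_i|^2+|\mathbf s_j|^2)$, definition (4) gives $G(0,\mathbf 0)=\ln B(r_1)$.

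The function $G$ is convex in $\mathbf x$, by the convexity of $\psi$ and Hölder's inequality. For $r<r_1$ it is smooth, has bounded gradient, and satisfies $\partial_rG+\frac12\Delta G+\frac12|\nabla G|^2=0$. Convexity gives $\operatorname{tr}(\boldsymbol\Pi\nabla^2G)\le\Delta G$. By Itô's formula, the drift of $G(r(u),\mathbf X_u)$ per unit of $r$ is therefore

$$\partial_rG+\tfrac12\operatorname{tr}(\boldsymbol\Pi\nabla^2G)+\mathbf v^T\nabla G\le\mathbf v^T\nabla G-\tfrac12|\nabla G|^2\le\tfrac12|\mathbf v|^2 .$$

As $\psi$ is Lipschitz, $G(r,\cdot)\to\psi$ uniformly as $r\to r_1$. Taking expectations,

$$E\psi(\mathbf X_0)\le\ln B(r_1)+\int_0^{\tau_0}\alpha^2\,E_\mu|T_\tau\mathbf z|^2d\tau .\tag{21}$$

(ii) *Lower bound.* We have $E\,\mathbf Y_{-\tau}^T\mathbf z(\mathbf Y_0)=E_\mu\mathbf y^TT_\tau\mathbf z$. By (16) and symmetry, its derivative in $\tau$ is $-p(\tau)$. Also, $E(\mathbf Y_{-\tau}-\mathbf z(\mathbf Y_{-\tau}))^T\mathbf z(\mathbf Y_0)=p(\tau)$. Hence, for $0\le\tau_1<\tau_2\le\tau_0$,

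$$E(\mathbf N_{-\tau_1}-\mathbf N_{-\tau_2})^T\mathbf z(\mathbf Y_0)=2\int_{\tau_1}^{\tau_2}p(\tau)\,d\tau .$$

Approximate $\alpha$ in $L^2$ by step functions, and use $E\,\mathbf v_u^T\mathbf z(\mathbf Y_0)=E|\mathbf v_u|^2$. This gives

$$E\,\mathbf X_0^T\mathbf z(\mathbf Y_0)=\int_0^{\tau_0}\big(2\alpha p+2\alpha^2E_\mu|T_\tau\mathbf z|^2\big)\,d\tau .$$

In the maximum defining $\psi$, choose the pair whose facet contains $\mathbf Y_0$. Then

$$E\psi(\mathbf X_0)\ge\int_0^{\tau_0}\Big(2\alpha p+2\alpha^2E_\mu|T_\tau\mathbf z|^2-\alpha^2E_\mu\big(|\mathbf z|^2+d^2\big)\Big)d\tau .\tag{22}$$

Together, (21) and (22) give $\ln B(r_1)\ge\int_0^{\tau_0}(2\alpha p-\alpha^2V)\,d\tau$. The functions $p$ and $V$ are bounded and $B$ is continuous, so we may let $\tau_0\to\infty$. Substituting (18) and (19), and eliminating $E_\mu d^2$ by (17), yields (20). Q.E.D.

### D. Proof of (10)

Take $\alpha=\beta e^{-\tau}$, so that $\kappa=\beta^2/2$. Direct integration gives, for $0<\beta\le2$,

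$$\Theta(\lambda)=\beta(2-\beta)\frac{1-\lambda}{1+\lambda}\ge\frac{\beta(2-\beta)}2(1-\lambda).$$

By (17) and (20), $\ln B(\beta^2)\ge\frac12\beta^2\rho+\frac12\beta(2-\beta)\rho=\beta\rho$.

### E. Proof of (11)

The case $x=0$ is (10) with $\beta=2$. For $0<x<1$, put

$$\ell=\frac{1-x}{1+x},\quad q=1-\ell^2,\quad\eta=e^{-\ell\tau},\quad D=1-q\eta^2,\quad\alpha(\tau)=\frac{\ell(1+\ell)\eta}D .$$

Integration gives

$$\int_\tau^\infty\alpha(s)^2ds=\frac{1+\ell}2\,\eta\,\alpha(\tau),\qquad\kappa=\frac{(1+\ell)^2}{2\ell}=\frac2{1-x^2}.\tag{23}$$

**Lemma 3**: For this $\alpha$ and all $\lambda>0$, we have $\Theta(\lambda)\ge\Theta(\ell)=-\ln\ell-\kappa x$.

**Proof**: Let $k=\lambda/\ell$, $h=(1-\lambda)\eta^k$ and $h_0=(1-\ell)\eta$. In the definition of $\Theta$, write $(1-e^{-2\lambda\tau})/\lambda=2\int_0^\tau e^{-2\lambda s}ds$, interchange the integrals and use (23). This gives

$$\Theta(\lambda)=(1+\ell)\int_0^1\frac{2h-(1+\ell)\eta h^2}{D}\,d\eta-\kappa(1-\lambda).$$

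At $\lambda=\ell$, the first term is $\int_0^1(q\eta+q\eta/D)\,d\eta=q/2-\ln\ell$. Since $\kappa(1-\ell)-q/2=q/(2\ell)=\kappa x$, the stated value of $\Theta(\ell)$ follows.

Now let $k\ne1$. We use the identities

$$2h-(1+\ell)\eta h^2=2hD-(1+\ell)\eta(h-h_0)^2+q(1-\ell)\eta^3,$$

$$2\int_0^1(h-h_0)\,d\eta=(1+\ell)\frac{1-k}{1+k}.$$

They give

$$\frac{\Theta(\lambda)-\Theta(\ell)}{(1+\ell)^2}=\frac{(1-k)^2}{2(k+1)}-\int_0^1\frac{\eta(h-h_0)^2}D\,d\eta .\tag{24}$$

Set $\theta=\int_\eta^1s^{-k}ds$ and $w=\int_\eta^12s\,ds=1-\eta^2$. Then $h-h_0=(1-k)\eta^k\big((1-\ell)\theta+\ell\big)$ and $D=\ell^2+qw$. The right side of (24) thus equals

$$-(1-k)^2(1-\ell)\int_0^1\eta^{2k+1}\frac QD\,d\eta,\qquad Q=(1-\ell)\theta^2+2\ell\theta-(1+\ell)w .$$

It remains to show that the last integral is non-positive. The ratio $\theta/w$ is a weighted average of the decreasing function $s^{-k-1}/2$ over $[\eta,1]$, so it decreases in $\eta$. So does $\theta$, and hence so does $Q/w$. There is therefore an $\eta_0\in[0,1]$ such that $Q\ge0$ for $\eta<\eta_0$ and $Q\le0$ for $\eta>\eta_0$. Since $1/D$ increases in $\eta$, we have $Q/D\le Q/D(\eta_0)$ on $(0,1)$.

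Under the probability density $(2k+2)\eta^{2k+1}$ on $(0,1)$, the means of $w$, $\theta$ and $\theta^2$ are $\frac1{k+2}$, $\frac1{k+3}$ and $\frac1{2(k+3)}$ respectively. The mean of $Q$ is thus

$$\frac{1+3\ell}{2(k+3)}-\frac{1+\ell}{k+2}<0 .$$

Hence (24) is non-negative. Q.E.D.

Since $\nu$ has mass $m$, Lemmas 2 and 3 give

$$\ln B(2\kappa)\ge\kappa(\rho-mx)-m\ln\ell .$$

With $\kappa=2/(1-x^2)$ and $\ell=(1-x)/(1+x)$, this is (11). The proof of Theorem 3 is complete.
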